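# An Exact Power Law for Depth-One Anderson Acceleration of Decoupled Sublinear Iterations in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers how Anderson acceleration (AA) changes the error decay of a sublinearly converging fixed point iteration. For a scalar iteration such as $x_{k+1}=x_k/(1+x_k)$, depth $m=1$ AA replaces algebraic convergence by linear convergence. We ask what happens when one decoupled, linearly converging component $y_{k+1}=\lambda y_k$ is added. For $-1<\lambda<-\frac13$ and initial guesses in a cusp-shaped region at the fixed point, we prove that $m=1$ AA converges according to an exact power law. Its exponent is that of the original iteration multiplied by $\frac{1+|\lambda|}{3|\lambda|-1}$, a factor that takes every value in $(1,\infty)$. No bound on the AA coefficients is assumed, and they are in fact unbounded. We then show that the value $-\frac13$ is sharp: for $-\frac13<\lambda<1$, no $m=1$ AA sequence with $x_k>0$ converges with ratio of successive errors tending to one.

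**Keywords** Anderson acceleration · Sublinear convergence · Parabolic fixed point · Power law · Averaging

## 1 Introduction

Anderson acceleration (AA) is an extrapolation technique for fixed point iterations that was introduced in [1] and became widely used after [20]. For linearly converging iterations there is now a substantial theory. Local convergence was proven in [19], and the improvement at each step was related to the gain of the optimization problem in [7, 12].

Much less is known for sublinearly converging iterations. Rebholz and Xiao [16] studied them through a local convergence order at a single step, and gave two tests with different outcomes. For the scalar function $x/(1+x)$, AA converged essentially linearly. This agrees with the theory of the secant method at a multiple root [6], since scalar AA with depth $m=1$ is the secant method. For a regularized Bingham flow, AA helped but the convergence remained sublinear. This raises a question that a one-step analysis cannot answer: *if the error of an iteration decays like a power of $k$, and AA leaves the convergence sublinear, what is the new power?*

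We answer it for the simplest extension of the scalar test,

$$g(x,y)=(x-\varphi(x),\ \lambda y),\qquad \varphi(x)\sim \text{const}\cdot x^p,\quad p>1,\quad |\lambda|<1 .$$

Without AA the error decays like $k^{-1/(p-1)}$, whatever the value of $\lambda$. We prove two results for $m=1$ AA in the Euclidean norm. First, if $-1<\lambda<-\frac13$ and the initial guess satisfies $x_0^{(3p-1)/2}\ll|y_0|\ll x_0^p$, then the error is asymptotic to $Ck^{-\gamma}$, where

$$\gamma=\frac1{p-1}\cdot\frac{1+|\lambda|}{3|\lambda|-1}. \tag{1.1}$$

For example, AA changes the error for $g(x,y)=(x/(1+x),-y/2)$ from order $k^{-1}$ to order $k^{-3}$. The unaccelerated iteration passes through this region from all but a vanishing fraction of nearby points with $x>0$, so the result also describes AA that is switched on at that stage. Second, if $-\frac13<\lambda<1$, then no AA sequence with $x_k>0$ converges with ratio of successive errors tending to one.

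Recent analyses of asymptotic rates for AA concern affine iterations or strict contractions [5, 8, 11, 13]. Work beyond that setting includes Newton's method at singular roots [4], globalization for nonexpansive maps [3], and minimax bounds for the proximal point method [10]. We know of no earlier exact algebraic rate for unmodified AA at a degenerate fixed point. The closest comparison is the continuous model of Nesterov's method, which with enough damping doubles the exponent of gradient flow on flat functions [2]. The value $-\frac13$ also arises when Nesterov's extrapolation is applied to linear iterations [9].

Our proof begins by eliminating the AA coefficient, as was done for linear problems in [5]. With its parameters frozen, the resulting recurrence is a linearizable map of Quispel–Roberts–Thompson type [14, 15]. We use averaging [17] to find how the nonlinearity moves its invariant, and this drift produces (1.1). We do not treat coupled maps or larger depths, and we do not determine the rate for initial guesses outside the stated region.

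Section 2 gives the setting and three exact identities. Section 3 proves the power law, Sect. 4 treats $\lambda>-\frac13$, and Sect. 5 gives conclusions.

## 2 Mathematical Preliminaries

We write $z=(x,y)$ and use the Euclidean norm. Constants in $O(\cdot)$ depend only on $g$ unless stated otherwise, and $a_k\sim b_k$ means $a_k/b_k\to1$.

### 2.1 The Fixed Point Iteration

**Assumption 2.1** The fixed point function is $g(x,y)=(x-\varphi(x),\lambda y)$ on $[0,x^*)\times\mathbb R$. Here $|\lambda|<1$ and $\varphi(x)=x^p\chi(x)$, with $p>1$ real, $\chi\in C^2[0,x^*]$ and $\chi(0)>0$.

The fixed point is the origin, and as $x\to0^+$,

$$\frac{x\varphi'(x)}{\varphi(x)}=p+O(x),\qquad \frac{x\varphi''(x)}{\varphi'(x)}=p-1+O(x). \tag{2.1}$$

Decreasing $x^*$ if necessary, we assume $0<\varphi(x)<x$ and $x\varphi'(x)\ge\varphi(x)$ on $(0,x^*)$. For $x_0>0$, the iteration $z_{k+1}=g(z_k)$ then satisfies $\|z_k\|\sim((p-1)\chi(0)k)^{-1/(p-1)}$.

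We say that a sequence $z_k\to0$ converges *sublinearly* if $\|z_{k+1}\|/\|z_k\|\to1$.

### 2.2 Anderson Acceleration

Write the residual as $r_k=z_k-g(z_k)=(a_k,b_k)$, so that $a_k=\varphi(x_k)$ and $b_k=(1-\lambda)y_k$. Undamped AA with depth $m=1$ sets $z_1=g(z_0)$ and, for $k\ge1$,

$$\alpha_k\in\operatorname{argmin}_{\alpha}\|(1-\alpha)r_k+\alpha r_{k-1}\|,\qquad z_{k+1}=(1-\alpha_k)g(z_k)+\alpha_kg(z_{k-1}). \tag{2.2}$$

Let $(\bar a_k,\bar b_k)=(1-\alpha_k)r_k+\alpha_kr_{k-1}$, with $\alpha_0=0$. Define

$$\sigma_k=x_k-x_{k+1},\qquad \mu_k=\varphi[x_k,x_{k+1}],\qquad \xi_k=(-1)^kb_k,\qquad u_k=\xi_k+\xi_{k+1},$$

where $\varphi[\cdot,\cdot]$ is the divided difference. We use the conventions $x_{-1}=x_0$ and $u_{-1}=0$, so $\sigma_{-1}=0$ and $\mu_{-1}=\varphi'(x_0)$. For $\lambda\ne0$, also set

$$\ell=-\lambda,\qquad A=1+\frac1\ell,\qquad c_k=\ell\mu_{k-1}\bar a_k,\qquad B_k=\ell\mu_{k-1}\bar a_k^2 .$$

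**Lemma 2.2** *If $x_0,\dots,x_k\in(0,x^*)$, then*

$$a_k=(1-\mu_{k-1})\bar a_k+\mu_{k-1}\sigma_k. \tag{2.3}$$

*If also $\lambda\neq0$, then*

$$c_k\sigma_{k-1}=\xi_{k+1}u_{k-1}, \tag{2.4}$$

$$c_k\sigma_k=B_k+A\xi_{k+1}^2-\xi_{k+1}u_k. \tag{2.5}$$

*Proof* From (2.2) we have $b_{k+1}=\lambda\bar b_k$ and

$$\sigma_k=\bar a_k-\alpha_k\sigma_{k-1},\qquad \bar a_k=a_k+\alpha_k\mu_{k-1}\sigma_{k-1},\qquad \xi_{k+1}=-\lambda(\xi_k-\alpha_ku_{k-1}). \tag{2.6}$$

The first two relations give (2.3).

Identity (2.4) is trivial for $k=0$. For $k\geq1$ it is the normal equation $\bar a_k(a_k-a_{k-1})+\bar b_k(b_k-b_{k-1})=0$, since $\bar b_k=(-1)^k\xi_{k+1}/\ell$ and $b_k-b_{k-1}=(-1)^ku_{k-1}$.

Finally, (2.4) and (2.6) give $c_k\sigma_k=B_k-\alpha_ku_{k-1}\xi_{k+1}=B_k+(\xi_{k+1}/\ell-\xi_k)\xi_{k+1}$, which is (2.5). □

## 3 Anderson Acceleration for $-1<\lambda<-\frac13$

In this section $2<A<4$. Define $h\in(0,\pi/4)$ by $A=4\cos^2h$, and set

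$$M=\frac1{4-A}=\frac1{4\sin^2h},\qquad q=\frac{p-1}{2p},\qquad \bar S=(A-1)M^2,\qquad D=\frac{2q(A-1)}A .$$

These constants satisfy

$$M>\frac12,\qquad DM=2q\bar S\tan^2h,\qquad \cot^2h=\frac{1+\ell}{3\ell-1}>1. \tag{3.1}$$

### 3.1 Normalized Variables

Call step $k$ *regular* if $x_0,\dots,x_k\in(0,x^*)$, $\bar a_k>0$ and $u_k>0$. At a regular step, define

$$\kappa_k=\frac{u_k^2-A\xi_k\xi_{k+1}+B_k}{u_k}>0,\qquad \tau_k=\frac{\kappa_k^2}{\ell\bar a_k^2},\qquad \omega_k=\frac{\sqrt{B_k}}{\kappa_k},\qquad V_k=\frac{u_{k-1}}{\kappa_k}.$$

Then $\mu_{k-1}=\tau_k\omega_k^2$. The quantity $\kappa_k$ is the invariant of the frozen recurrence, and $\tau_k$ measures the relative progress of one step. We omit the index $k$ when it is fixed.

Put $X_0=\xi_k/\kappa$ and $X_1=\xi_{k+1}/\kappa$, and for all integers $j$ define

$$X_{j+1}+X_{j-1}=(A-2)X_j+1,\qquad U_j=X_j+X_{j+1},\qquad S_j=U_jX_{j+2}. \tag{3.2}$$

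The definition of $\kappa$ says that $\mathcal E(X_0,X_1)=0$, where

$$\mathcal E(X,Y)=(X+Y)^2-AXY-(X+Y)+\omega^2 .$$

This polynomial is symmetric, and its two roots in $Y$ sum to $(A-2)X+1$. By induction in both directions, we obtain the first identity in

$$\mathcal E(X_j,Y)=(Y-X_{j-1})(Y-X_{j+1}),\qquad U_{j-1}U_j=AX_j^2+\omega^2. \tag{3.3}$$

The second follows by taking $Y=-X_j$.

From $\mathcal E(X_j,X_{j+1})=0$ we get $U_j\ge\omega^2+\frac{4-A}2(X_j^2+X_{j+1}^2)$. Thus the $X_j$ and $\omega$ are bounded, and

$$|X_1|+|X_2|=O(\sqrt{U_1}),\qquad H:=\frac{\omega^2}{U_1}\le1,\qquad H\sqrt{U_1}\le\omega. \tag{3.4}$$

Solving (3.2) and substituting in $\mathcal E=0$ gives

$$X_j=M+R\cos(\psi+(2j-3)h),\qquad R^2\sin^22h=M-\omega^2,\quad R\geq 0. \tag{3.5}$$

For small $\omega$ this defines a phase $\psi=\psi_k$ modulo $2\pi$. It also shows that $R=M/\cos h+O(\omega^2)$ and $0<U_j\le4M$.

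Let $N=S_1+q(S_0+S_{-1})$. Since $S_0+S_{-1}=U_0U_1+(U_{-1}-U_0)X_1$ and $AX_1X_2=U_1(U_1-1+H)$, we have

$$\frac{NX_2}{U_1}=P+\frac qA(U_{-1}-U_0)H,\qquad P:=X_2X_3+qU_0X_2+\frac qA(U_{-1}-U_0)(U_1-1). \tag{3.6}$$

Define $F=P(X_2-X_0)$ and $G=2PX_1\sin2h$.

A superscript $\circ$ denotes the function of $\psi$ obtained by taking $\omega=0$ in (3.5). Thus $S_j^\circ$, $F^\circ$ and $G^\circ$ are trigonometric polynomials of degree at most three, and they differ from $S_j$, $F$ and $G$ by $O(\omega^2)$. We write $\langle\cdot\rangle$ for the mean over $\psi$.

**Lemma 3.1** *We have $\langle S_j^\circ\rangle=\bar S$, $\ \langle F^\circ\rangle=(1+q\tan^2h)\bar S$, and $\nu:=\langle G^\circ\rangle>0$.*

*Proof* Take $\omega=0$ and omit the superscript. Then $U_1=2M(1+\cos\psi)$, $S_j(\psi)=S_1(\psi+2(j-1)h)$, and

$$S_1=M^2\Big(A-1+2\cos\psi+\frac{2\cos(\psi+3h)+\cos(2\psi+3h)}{\cos h}\Big). \tag{3.7}$$

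This gives the first claim.

By (3.6), $F=NL$ with $L=X_2(X_2-X_0)/U_1$. Taking $Y=0$ in (3.3) gives $X_0X_2=X_1^2-X_1$, so

$$L=\frac{X_1}{U_1}+X_2-X_1=\frac12+\frac12\tan h\,\tan\frac\psi2-\frac{\sin\psi}{\sin2h}.$$

Suppose a trigonometric polynomial $f$ vanishes at $\pi$ and has odd part $s_1\sin\psi+s_2\sin2\psi$. Since $\langle\sin\psi\tan\frac\psi2\rangle=1$ and $\langle\sin2\psi\tan\frac\psi2\rangle=-1$,

$$\langle fL\rangle=\frac{\langle f\rangle}2+\frac{\tan h}2(s_1-s_2)-\frac{s_1}{2\sin2h}.$$

The functions $S_1,S_0,S_{-1}$ vanish at $\pi$, where $X_1=X_2=0$. We apply the formula using (3.7) and $M^2\sin3h=\bar S\sin h$.

- For $f=S_1$ we have $(s_1,s_2)=-\bar S\tan h\,(2,1)$, and so $\langle fL\rangle=\bar S$.
- For $f=S_0+S_{-1}$ we have $(s_1,s_2)=2\bar S(\sin2h,\ \tan h\cos2h)$, and so $\langle fL\rangle=\bar S\tan^2h$.

This proves the second claim.

Finally, $PX_1=N(U_1-1)/A=2MN(\cos\psi+\cos2h)/A$. By (3.7), the values of $\langle S_j\cos\psi\rangle/M^2$ for $j=1,0,-1$ are $2\cos2h$, $1+\cos2h$ and $1+\cos4h$. These numbers, $\bar S$ and $\cos 2h$ are all positive, so $\nu>0$. □

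### 3.2 One-Step Estimates

The denominator $u_{k+1}$ in $\kappa_{k+1}$ can be very small. The next lemma is uniform in this respect, because the relevant errors carry factors of $\sqrt{U_1}$.

**Lemma 3.2** *There is $\varepsilon_0>0$ with the following property. Suppose step $k$ is regular, $x_k,\tau_k,\omega_k\le\varepsilon_0$ and $|V_k|\le4M+1$. Then step $k+1$ is regular. With $\delta=x_k+\tau+\omega+|V-U_{-1}|$ and a suitable representative of $\psi_{k+1}$,*

$$\begin{aligned}
\log(x_{k+1}/x_k)&=-\tau S_0/p+O(\tau\delta),\\
\log(\bar a_{k+1}/\bar a_k)&=-\tau S_1+O(\tau\delta),\\
\log(\mu_k/\mu_{k-1})&=-q\tau(S_0+S_{-1})+O(\tau\delta),\\
\log(\kappa_{k+1}/\kappa_k)&=-\tau F+\tfrac12D\tau H+O(\tau\delta),\\
\psi_{k+1}-\psi_k&=2h+\tau G+O(\tau\delta).
\end{aligned}\tag{3.8}$$

*Moreover, at step $k+1$ we have $|V-U_{-1}|=O(\tau_k)$ and $|V|\le4M+1$.*

*Proof* From (2.4), (2.5) and (3.3),

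$$\mu_{k-1}\sigma_{k-1}=\bar a_k\tau VX_1,\qquad \mu_{k-1}\sigma_k=\bar a_k\tau S_0. \tag{3.9}$$

Together with (2.3), this shows that $\varphi(x_k)$ and $\varphi(x_{k-1})$ both equal $\bar a_k(1+O(\tau))$. Hence $x_{k-1}=x_k(1+O(\tau))$, and (2.1) gives $\mu_{k-1}=(p\bar a_k/x_k)(1+O(x_k+\tau))$. The first line of (3.8) now follows from (3.9). In particular, $x_{k+1}\in(0,x^*)$.

Next, $\mu_k-\mu_{k-1}=-\frac12\varphi''(\tilde x)(\sigma_{k-1}+\sigma_k)$ for some $\tilde x=x_k(1+O(\tau))$. Therefore

$$\mu_k/\mu_{k-1}-1=-q\tau(U_0X_2+VX_1)(1+O(x_k+\tau)).$$

By (3.4),

$$n_2:=\log(\mu_k/\mu_{k-1})=-q\tau(S_0+S_{-1})+O(\tau\delta\sqrt{U_1}). \tag{3.10}$$

Since $u_k>0$, the coefficient $\alpha_{k+1}$ is unique. Put $t=\mu_k\sigma_k/u_k=e^{n_2}\kappa X_2/(\ell\bar a_k)$. Relations (2.4) and (2.6) at step $k+1$ give

$$\xi_{k+2}=\ell t\bar a_{k+1},\qquad (1+t^2)\bar a_{k+1}=a_{k+1}+t\xi_{k+1}.$$

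Using $a_{k+1}=a_k-\mu_k\sigma_k$ and (2.3), we obtain

$$\frac{\bar a_{k+1}}{\bar a_k}=\frac{1-\tau\omega^2-(e^{n_2}-1)\tau S_0+e^{n_2}\tau X_1X_2}{1+e^{2n_2}\tau X_2^2/\ell}.$$

By (3.3), $\omega^2+X_2^2/\ell-X_1X_2=U_1U_2-U_1X_2=S_1$. Thus $\bar a_{k+1}>0$ and

$$n_1:=\log(\bar a_{k+1}/\bar a_k)=-\tau S_1+O(\tau^2\sqrt{U_1}). \tag{3.11}$$

This proves the second and third lines of (3.8), and shows that $n_1,n_2=O(\tau\sqrt{U_1})$.

Set $J=(n_1+n_2)X_2/U_1$, which is $O(\tau)$ by (3.4). Then

$$Y:=\xi_{k+2}/\kappa=e^{n_1+n_2}X_2=X_2+JU_1(1+O(\tau)).$$

Hence $u_{k+1}=\kappa U_1(1+O(\tau))>0$, and step $k+1$ is regular. Since $B_{k+1}=e^{2n_1+n_2}B_k$, relations (3.3) and (3.4) give

$$\eta:=\frac{\kappa_{k+1}}{\kappa_k}-1=\frac{(Y-X_2)(Y-X_0)+\omega^2(e^{2n_1+n_2}-1)}{X_1+Y}=J(X_2-X_0)+O(\tau^2+\tau\omega). \tag{3.12}$$

By (3.2) and (3.4), $U_{-1}-U_0=A-1+O(\sqrt{U_1})$ and $X_2-X_0=-1+O(\sqrt{U_1})$. Combining (3.6), (3.10), (3.11) and $H\sqrt{U_1}\le\omega$, we find

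$$J=-\tau\big(P+\tfrac12DH\big)+O(\tau\delta). \tag{3.13}$$

Substitution in (3.12) gives the fourth line of (3.8).

For the phase, let $Z=X_1-X_2$. By (3.5),

$$U_1-2M=2R\cos h\cos\psi,\qquad Z=2R\sin h\sin\psi .$$

The new normalized pair is $(X_1,Y)/(1+\eta)$. Its sum and difference satisfy the same formulas with the new $R$ and the phase $\psi_{k+1}-2h$. Up to $O(\tau^2)$, they exceed $U_1$ and $Z$ by $\Delta U=(J-\eta)U_1$ and $\Delta Z=-\eta Z-JU_1$. Therefore

$$\psi_{k+1}-2h-\psi_k=\frac{(U_1-2M)\Delta Z-Z\Delta U}{2R^2\sin2h}+O(\tau^2)=\frac{M\eta Z-JU_1(X_1-M)}{R^2\sin2h}+O(\tau^2).$$

The relations $X_2-X_0=X_1/M-2Z-1$ and $Z^2+X_1X_2/M=U_1-\omega^2$ imply

$$MZ(X_2-X_0)-U_1(X_1-M)=2M(\omega^2-X_1).$$

By (3.12) and (3.5), the phase increment is thus $2h-2JX_1\sin2h+O(\tau\delta)$. Since $HX_1=O(\omega)$, (3.13) gives the last line of (3.8).

Finally, the sequence (3.2) at step $k+1$ is $X_{j+1}+O(\tau)$, and $V_{k+1}=U_0/(1+\eta)$. This proves the claims about $V$. □

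### 3.3 Estimates over Many Steps

Write $H_k$ for the value of $H$ at step $k$. For $i\le j$, define

$$T_{ij}=\sum_{k=i}^{j-1}\tau_k,\qquad W_{ij}=\sum_{k=i}^{j-1}\tau_kH_k,\qquad E_{ij}=\tau_i+\sum_{k=i}^{j-1}\tau_k(x_k+\tau_k+\omega_k),$$

and let $T_k=T_{0k}$.

**Lemma 3.3** *Suppose step $0$ is regular and $x_0,\tau_0,\omega_0$ are sufficiently small. Then every step is regular, $T_k\to\infty$, and for all $i\le j$,*

$$\begin{aligned}
\log(x_j/x_i)&=-(\bar S/p)T_{ij}+O(E_{ij}),\\
\log(\tau_j/\tau_i)&=-DMT_{ij}+DW_{ij}+O(E_{ij}),\\
\psi_j-\psi_i&=2h(j-i)+\nu T_{ij}+O(E_{ij}).
\end{aligned}\tag{3.14}$$

*Moreover, there are $c,C>0$ such that*

$$\max\{x_j/x_i,\ \tau_j/\tau_i,\ \omega_j/\omega_i\}\le\exp(-cT_{ij}+C\tau_i). \tag{3.15}$$

*Proof* Fix a small $\varepsilon_1\le\varepsilon_0$. Suppose the hypotheses of Lemma 3.2 hold with $x_k,\tau_k,\omega_k\le\varepsilon_1$ for all $k<K$, and let $i\le j\le K$. For $k<K$ we have $\tau_{k+1}=\tau_k+O(\tau_k^2)$ and $\psi_{k+1}=\psi_k+2h+O(\tau_k)$. The errors in (3.8) sum to $O(E_{ij})$, since $|V-U_{-1}|$ is $O(\tau_k)$ for $k\ge1$ and is bounded for $k=0$.

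Let $f$ be a fixed trigonometric polynomial of degree at most three. Since $0<6h<2\pi$, there is a trigonometric polynomial $v$ with $f(\psi)-\langle f\rangle=v(\psi+2h)-v(\psi)$. Hence

$$\tau_k\big(f(\psi_k)-\langle f\rangle\big)=\tau_{k+1}v(\psi_{k+1})-\tau_kv(\psi_k)+O(\tau_k^2),$$

and the sum over $i\le k<j$ is $O(E_{ij})$. Summing (3.8) and using Lemma 3.1 and (3.1) gives (3.14). Since $\omega_k^2=\mu_{k-1}/\tau_k$, it also gives

$$\log(\omega_j^2/\omega_i^2)=-DM(\cot^2h-1)T_{ij}-DW_{ij}+O(E_{ij}). \tag{3.16}$$

We next bound $W_{ij}$. By (3.2) and (3.3), $U_1+U_2=1+AX_2$ and $A|X_2|\le\sqrt{AU_1U_2}\le U_1+U_2$. Thus $\max\{U_1,U_2\}\ge\frac14$. The value of $U_1$ at the next step is $U_2+O(\tau_k)$, so $\min\{H_k,H_{k+1}\}=O(\omega_k^2)$. Since $H_k\le1$, grouping the steps in pairs gives

$$0\le W_{ij}\le\tfrac12T_{ij}+O(E_{ij}).$$

Now $M>\frac12$, $\cot^2h>1$ and $E_{ij}\le\tau_i+3\varepsilon_1T_{ij}$. For small $\varepsilon_1$, (3.14) and (3.16) therefore imply (3.15), with constants independent of $K$ and $\varepsilon_1$. Take $C\varepsilon_1\le\log2$ and $x_0,\tau_0,\omega_0\le\varepsilon_1/2$. Then $x_K,\tau_K,\omega_K\le\varepsilon_1$, and induction on $K$, starting from $V_0=0$, covers all steps.

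Finally, $1/\tau_{k+1}\le1/\tau_k+O(1)$, so $T_k\to\infty$. □

The term $W_{ij}$ comes from steps with $\psi_k$ near $\pi$. It could change the exponent if the phase stayed locked there, for instance when $h/\pi$ is rational. We exclude this for every $h$ by using the drift $\nu>0$ and a standard count of additive quadruples (see [18]).

**Lemma 3.4** *Under the hypotheses of Lemma 3.3, $\sum_k\tau_kH_k<\infty$.*

*Proof* For large $n$, consider the block $I=\{k:\ n\le\nu T_k<n+1\}$, and put $w=e^{-cn/\nu}$. By (3.15), $x_k$, $\tau_k$, $\omega_k$ and $E_{ij}$ are $O(w)$ for indices in $I$. Since $\log(\tau_{k+1}/\tau_k)=O(\tau_k)$, all $\tau_k$ with $k\in I$ are comparable to $1/|I|$. In particular, $1/|I|=O(w)$.

Let $Q$ be the set of steps in $I$ at which $U_1\le w$. For $k\in I\setminus Q$ we have $H_k=O(w)$. For $k\in Q$, the relation $U_1=2M(1+\cos\psi_k)+O(\omega_k^2)$ shows that $\psi_k$ is within $O(\sqrt w)$ of $\pi$ modulo $2\pi$.

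Suppose $k,\ k+r,\ k+s,\ k+r+s\in Q$ with $r,s\ge0$. By (3.14),

$$\psi_{k+r}+\psi_{k+s}-\psi_k-\psi_{k+r+s}=\nu\Gamma+O(w),\qquad \Gamma=\sum_{i=k}^{k+r-1}(\tau_i-\tau_{i+s}).$$

The left side is within $O(\sqrt w)$ of $2\pi\mathbb Z$, and $|\nu\Gamma|\le1$. Hence $\Gamma=O(w^{1/2})$.

On the other hand, if $r,s\ge w^{1/5}|I|$, then (3.15) gives $\tau_i-\tau_{i+s}\ge c'w^{1/5}/|I|$ for some $c'>0$. This gives $\Gamma\ge c'w^{2/5}$, which is impossible for large $n$. Thus $\min\{r,s\}<w^{1/5}|I|$.

It follows that $k_1+k_4=k_2+k_3$ has $O(w^{1/5}|I|^3)$ solutions in $Q$. By the Cauchy–Schwarz inequality, it has at least $|Q|^4/(2|I|)$ solutions. Therefore $|Q|=O(w^{1/20}|I|)$, and

$$\sum_{k\in I}\tau_kH_k=O(w)+O(|Q|/|I|)=O(w^{1/20}).$$

These bounds are summable in $n$. □

### 3.4 The Convergence Exponent

We can now state and prove the main result.

**Theorem 3.5** (Power law for $m=1$) *Let $g$ satisfy Assumption 2.1 with $-1<\lambda<-\frac13$. There is $\varepsilon>0$ such that the following holds whenever $x_0>0$ and*

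$$\varepsilon^{-1}x_0^{(3p-1)/2}\le|y_0|\le\varepsilon x_0^p. \tag{3.17}$$

*The AA iterates (2.2) are defined for all $k$, every $\alpha_k$ is unique, and $x_k>0$. With $\gamma$ given by (1.1), there is $C_0=C_0(z_0)>0$ such that*

$$\|z_k\|\sim x_k\sim C_0k^{-\gamma},\qquad \|r_k\|\sim\chi(0)C_0^p\,k^{-p\gamma}.$$

**Remark 3.6** By (3.9), $\sigma_k/\bar a_k=S_0/\omega_k^2$, so an AA step is on average $\bar S/\omega_k^2$ times as long as an unaccelerated one. The decay rate of $\omega_k$ in (3.16) is proportional to $q$, which enters only through the change of the slope $\mu_k$. The improvement of the exponent is thus an effect of the nonlinearity.

*Proof* By the symmetry $y\mapsto-y$ we may assume $y_0>0$. Condition (3.17) implies $x_0^{(p-1)/2}\le\varepsilon^2$. We have $\bar a_0=a_0>0$, $\xi_1=\ell\xi_0$ and $u_0=(1+\ell)\xi_0>0$. Step $0$ is therefore regular, and $\kappa_0=\ell\xi_0+B_0/u_0$.

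Since $B_0=O(x_0^{3p-1})=O(\varepsilon^2y_0^2)$, the number $\kappa_0$ is comparable to $y_0$. Hence $\tau_0=O(\varepsilon^2)$ and $\omega_0=O(\varepsilon)$, and Lemmas 3.3 and 3.4 apply for small $\varepsilon$.

By (3.15) and Lemma 3.4, $E_{ij}$ and $W_{ij}$ tend to zero as $i\to\infty$, uniformly in $j\ge i$. The Cauchy criterion applied to (3.14) gives $C_1,C_2>0$ with

$$x_k\sim C_1e^{-\bar ST_k/p},\qquad \tau_k\sim C_2e^{-DMT_k}.$$

Thus $e^{DMT_{k+1}}-e^{DMT_k}\to DMC_2$, and so $e^{DMT_k}\sim DMC_2k$. It follows that $x_k\sim C_0k^{-\gamma}$, where by (3.1),

$$\gamma=\frac{\bar S}{pDM}=\frac{\cot^2h}{p-1}=\frac1{p-1}\cdot\frac{1+\ell}{3\ell-1}.$$

Finally, $|b_k|=O(\kappa_k)=O(a_k\sqrt{\tau_k})=o(a_k)$. Hence $\|r_k\|\sim a_k$ and $\|z_k\|\sim x_k$. □

**Corollary 3.7** *Let $g$ and $\varepsilon$ be as in Theorem 3.5. Start the unaccelerated iteration at $(x,y)$ with $x>0$ sufficiently small and $|y|>\varepsilon x^p$. Begin AA at the first iterate with $|y|\le\varepsilon x^p$. Then the conclusions of Theorem 3.5 hold.*

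*Proof* Along the unaccelerated iteration, $x$ decreases and $|y|/x^p$ tends to zero. Each step multiplies this ratio by at least $\ell$, so it lies in $[\ell\varepsilon,\varepsilon]$ when AA begins. Condition (3.17) then holds if initially $x^{(p-1)/2}\le\ell\varepsilon^2$. □

**Remark 3.8** The coefficients in Theorem 3.5 are unbounded. Indeed, by (3.14) the sequence $\psi_k-2hk-\frac{\nu}{DM}\log k$ converges. Hence $\psi_k$ accumulates at $\pi$ modulo $2\pi$, by the rotation if $h/\pi$ is irrational and by the logarithmic drift otherwise. Along such a subsequence, $u_{k+1}/\kappa_k\to0$, $\xi_{k+2}/\kappa_k\to0$ and $\xi_{k+3}/\kappa_k\to1$. Then (2.6) gives $|\alpha_{k+2}|\to\infty$.

### 3.5 Examples

The scalar test of [16] has $\varphi(x)=x^2/(1+x)$ and $p=2$. Table 1 gives the exponents from Theorem 3.5 when one linear component is added.

**Table 1** Exponents of $1/k$ in the error for $g(x,y)=(x/(1+x),\lambda y)$, with initial guesses satisfying (3.17)

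| $\lambda$ | $-0.9$ | $-0.8$ | $-0.6$ | $-0.5$ | $-0.4$ | $-0.35$ |
|---|---|---|---|---|---|---|
| Without AA | 1 | 1 | 1 | 1 | 1 | 1 |
| With $m=1$ AA | 19/17 | 9/7 | 2 | 3 | 7 | 27 |

A second example is gradient descent with unit step for the convex function $\frac14x^4+\frac12\Lambda y^2$, with $\frac43<\Lambda<2$. Here $p=3$ and $\lambda=1-\Lambda$. For initial guesses satisfying (3.17), AA changes the error from order $k^{-1/2}$ to order $k^{-\Lambda/(6\Lambda-8)}$.

## 4 Anderson Acceleration for $-\frac13<\lambda<1$

The exponent (1.1) tends to infinity as $\lambda$ increases to $-\frac13$. We now show that sublinear convergence cannot occur beyond this value, for any initial guess.

**Theorem 4.1** *Let $g$ satisfy Assumption 2.1 with $-\frac13<\lambda<1$. No sequence generated by (2.2) with all $x_k\in(0,x^*)$ converges sublinearly to the origin.*

*Proof* Suppose $z_k\to0$ and $\|z_{k+1}\|/\|z_k\|\to1$. Since $|\bar b_k|\le\|r_k\|\le|b_k|+a_k$, we have $|y_{k+1}|\le|\lambda||y_k|+o(\|z_k\|)$. Hence $y_k/\|z_k\|\to0$ and $x_{k+1}/x_k\to1$. By (2.1) and (2.3), $\mu_{k-1}\sim pa_k/x_k\to0$ and $\bar a_k\sim a_k$.

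If $\lambda=0$, then $b_k=0$ for $k\ge1$. Thus $\bar a_k=0$ whenever $k\ge2$ and $\sigma_{k-1}\ne0$. If $\sigma_{k-1}=0$, then $\sigma_k=a_k\ne0$ by (2.6). So $\bar a_k=0$ infinitely often, a contradiction.

Now let $\lambda\ne0$. Then $\rho_k:=c_k/c_{k+1}\to1$ and $B_{k+1}/B_k\to1$, so $B_k$ does not decay geometrically. Combining (2.4) and (2.5) gives

$$(\rho_k\xi_{k+2}+\xi_{k+1})(\xi_{k+1}+\xi_k)=B_k+A\xi_{k+1}^2. \tag{4.1}$$

In the rest of the proof $k$ is large.

*Case $-\frac13<\lambda<0$.* Here $A>4$ and $B_k>0$. Fix $d\in(2,\sqrt A)$ and put $v_k=(|\xi_k|+|\xi_{k+1}|)^{1/2}$. By (4.1),

$$v_k^2v_{k+1}^2\ge\tfrac12B_k+d^2\xi_{k+1}^2. \tag{4.2}$$

Thus $v_k>0$ and $d|\xi_{k+1}|\le v_kv_{k+1}$. Adding two consecutive such inequalities gives $dv_k\le v_{k-1}+v_{k+1}$.

If $v_k\ge v_{k-1}$ at some step, this inequality makes $v_k$ increase from then on, contradicting $v_k\to0$. So $v_k$ decreases, and $(d-1)v_k\le v_{k-1}$. By (4.2), $B_k$ then decays geometrically, a contradiction.

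*Case $0<\lambda<1$.* Here $A<0$ and $B_k<0$. If $|\xi_{k+1}|\ge|\xi_k|$, then (4.1) gives $\xi_{k+1}\neq0$ and $\rho_k\xi_{k+2}/\xi_{k+1}\le-1-|A|/2$. Repeating this argument gives geometric growth, contradicting $\xi_k\to0$.

So $|\xi_k|$ decreases, and (4.1) gives $|B_k|\le5\xi_k^2$. Thus $\xi_k$ does not decay geometrically, and $|\xi_{k+2}/\xi_k|\to1$ along a subsequence. Along it, the left side of (4.1) divided by $\xi_{k+1}^2$ can accumulate only at $0$ or $4$. The right side divided by $\xi_{k+1}^2$ is at most $A<0$, a contradiction. □

**Remark 4.2** Theorem 4.1 excludes error ratios tending to one. It does not assert that AA converges, or that a convergent sequence converges linearly.

## 5 Conclusions

We have studied $m=1$ AA for planar iterations with one sublinearly converging component and one decoupled linear component with multiplier $\lambda$. For $-1<\lambda<-\frac13$ and initial guesses satisfying (3.17), AA multiplies the convergence exponent by exactly $\frac{1+|\lambda|}{3|\lambda|-1}$. For $-\frac13<\lambda<1$, AA sequences with $x_k>0$ cannot converge sublinearly. A scalar test can therefore misrepresent the effect of AA: a component that has no influence on the unaccelerated rate can determine the accelerated one.

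The value $\lambda=-\frac13$, the rates for initial guesses outside (3.17), and the extensions to coupled maps, more components and larger depths remain open. In particular, our results do not determine the rate for the Bingham iteration in [16].

## References

1. Anderson, D.G.: Iterative procedures for nonlinear integral equations. J. Assoc. Comput. Mach. **12**, 547–560 (1965)
2. Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM J. Optim. **29**, 3131–3153 (2019)
3. Bian, W., Li, Z.: A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems. arXiv:2609.28950 (2026)
4. Dallas, M., Pollock, S.: Newton–Anderson at singular points. Int. J. Numer. Anal. Model. **20**, 667–692 (2023)
5. De Sterck, H., He, Y., Krzysik, O.A.: Anderson acceleration as a Krylov method with application to asymptotic convergence analysis. arXiv:2109.14181
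6. Díez, P.: A note on the convergence of the secant method for simple and multiple roots. Appl. Math. Lett. **16**, 1211–1215 (2003)
7. Evans, C., Pollock, S., Rebholz, L., Xiao, M.: A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). SIAM J. Numer. Anal. **58**, 788–810 (2020)
8. Garner, C., Lerman, G., Zhang, T.: Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490
9. Hong, T., Yavneh, I.: On adapting Nesterov's scheme to accelerate iterative methods for linear problems. Numer. Linear Algebra Appl. **29**, e2417 (2022)
10. Jia, Z., Shehu, Y., Yao, Y.: Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643 (2026)
11. Lerman, G., Zhang, T.: When windowed Anderson acceleration converges faster. arXiv:2610.30073 (2026)
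12. Pollock, S., Rebholz, L.: Anderson acceleration for contractive and noncontractive operators. IMA J. Numer. Anal. **41**, 2841–2872 (2021)
13. Quartz, T., Liu, J., De Sterck, H.: On the global convergence of Anderson acceleration. arXiv:2612.02735 (2026)
14. Quispel, G.R.W., Roberts, J.A.G., Thompson, C.J.: Integrable mappings and soliton equations II. Physica D **34**, 183–192 (1989)
15. Ramani, A., Grammaticos, B., Satsuma, J., Mimura, N.: Linearizable QRT mappings. J. Phys. A **44**, 425201 (2011)
16. Rebholz, L.G., Xiao, M.: The effect of Anderson acceleration on superlinear and sublinear convergence. J. Sci. Comput. **96**, 34 (2023)
17. Sanders, J.A., Verhulst, F., Murdock, J.: Averaging Methods in Nonlinear Dynamical Systems, 2nd edn. Springer, New York (2007)
18. Tao, T., Vu, V.: Additive Combinatorics. Cambridge University Press, Cambridge (2006)
19. Toth, A., Kelley, C.T.: Convergence analysis for Anderson acceleration. SIAM J. Numer. Anal. **53**, 805–819 (2015)
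20. Walker, H.F., Ni, P.: Anderson acceleration for fixed-point iterations. SIAM J. Numer. Anal. **49**, 1715–1735 (2011)
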